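# COMPOUND, THEN CRUISE: THE EXACT PRICE OF LIQUIDITY IN BANDITS WITH DELAYED RENEWAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Delayed Replenishable Bandits with Knapsacks (BwDRK), a pull is paid for at once, and its return can be spent only after a lead time of up to $D$ rounds. Existing guarantees assume a budget $B$ linear in the horizon $T$ and are vacuous when $B<D$. We determine the optimal regret for $B\ll D$, including its leading constant. Suppose that every pull ties up every resource and that some unknown mixture returns more than it consumes. Let $V$ be the best self-sustaining reward rate, and let $\alpha_w$ be the von Neumann growth rate of the first $w$ of the $K$ arms. The optimal LP regret is
$$VD\int_B^D\frac{dw}{w\,\alpha_w},$$
up to lower-order terms and $\widetilde{\mathcal O}(\sqrt{KT})$. One algorithm attains this from a seed budget polylogarithmic in $T$. The lower bound holds on every instance, averaged over the order of the arms, even for a policy that knows everything except that order. For fixed instances with arbitrary consumption patterns, we show that lead times are asymptotically equivalent to explicit release times in a finite LP, whose value can also be attained by a learner.

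## 1 INTRODUCTION

Many decision systems run on working capital. An advertiser funds new bids from earlier conversions, and a retailer funds new stock from earlier sales. Bandits with Knapsacks (BwK) models learning under hard budgets (Badanidiyuru et al., 2018), and its replenishable variants let actions restore those budgets immediately (Kumar & Kleinberg, 2022; Bernasconi et al., 2023).

Anonymous (2027) introduced BwDRK, in which replenishment arrives after a delay. That work splits regret against the instantaneous-renewal LP into learning terms and a liquidity term, and proves sublinear regret against a weaker comparator mixed with a safe baseline. It leaves the true price of liquidity undetermined. Its bound on the number of idle rounds is at least $DT/B$, which exceeds the horizon whenever $B<D$. Yet this is the regime in which funds in flight are the main constraint: the experiment in that paper has a budget of 42 and delays between 50 and 150.

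We find that this regime is governed by compounding. A learner holding $w$ units can make about $w$ pulls per lead time, so it must grow its capital to order $D$ before it can act in every round. The same capital pays for exploration. At wealth $w$ the learner can have tried about $w$ arms, and it can grow at the best rate those arms offer. This suggests the growth law $\dot w=\alpha_w w/D$, and we prove that the law is exact to first order. In particular, the cost of learning does not separate from the cost of waiting: ignorance about $K$ arms can cost order $\log K$ lead times.

Our algorithm estimates *discounted* returns, reinvests along exponential ramps, and widens its search as its capital grows. It pursues reward only after it can operate at full speed. The growth rate itself is classical (von Neumann, 1945; Dorfman, 1981; Cantor & Lippman, 1983). What is new is that it determines optimal regret under unknown distributions, indivisible pulls and hard feasibility.

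**Contributions.** There are three.

- We prove matching, non-asymptotic, instance-wise regret bounds for any number of arms and resources (Theorem 4.5). The budget may be polylogarithmic in $T$, and no replenishing action needs to be known.
- For fixed instances with arbitrary consumption patterns, we identify the correct benchmark, an LP with release times, and give a learner that attains it (Theorem 4.6).
- We show that the second result cannot be made uniform over instances, even with six arms and four resources (Proposition 4.7).

## 2 MODEL AND BENCHMARK

We use the BwDRK model without its linear-budget assumption. The action set $\mathcal A$ consists of $K$ productive arms, indexed by $[K]$, and a null arm $a_0$ with zero outcomes. Each of $d$ resources starts with budget $B$.

Pulling arm $a$ in round $t$ draws $(R_t,\mathbf C_t,\mathbf G_t,\ell_t)\sim P_a$, independently of the past. Here $R_t\in[0,1]$ is the reward, $\mathbf C_t,\mathbf G_t\in[0,1]^d$ are the consumption and the return, and $\ell_t\in\{1,\dots,D\}$ is the lead time. These may be correlated, and $D$ is known. In the notation of Anonymous (2027), $\ell_t=E_t+1$ and $D=\bar d+1$. Reward and consumption are observed at once. The return is credited and observed, with its tag $t$, at the start of round $t+\ell_t$.

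Throughout, $B\ge1$ and $eB\le D\le T$, and we write
$$\Lambda:=\ln(D/B),\qquad L:=10\ln(2dKT).$$

**Budget dynamics.** A policy is *feasible* if, almost surely,
$$\sum_{s\le t}C_{j,s}\le B+\sum_{s:\,s+\ell_s\le t}G_{j,s}\qquad\text{for all }j,t.\tag{1}$$
Our lower bounds use only (1). Our algorithms obey a stricter safety rule: they halt permanently if any balance is below one. A policy is *informed* if it knows every $P_a$.

**Discounted margins.** For $\alpha\ge0$, define
$$m_j(a;\alpha):=\mathbb E_{P_a}\big[G_je^{-\alpha\ell/D}-C_j\big].$$
We extend $\mathbf m=(m_j)_j$, the mean reward $\bar r$ and the mean consumption $\bar{\mathbf c}$ linearly to vectors of arm weights. For $S\subseteq[K]$, let
$$v_S(\alpha):=\max_{x\in\Delta(S)}\min_j m_j(x;\alpha),\qquad \alpha(S):=\sup\{\alpha\ge0:v_S(\alpha)>0\},$$
with $\sup\emptyset=0$. Thus $\alpha(S)$ is the von Neumann growth rate of $S$ per $D$ rounds. Put $\alpha^\star:=\alpha([K])$. An instance is *self-financing* if $v_{[K]}(0)>0$.

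The next two assumptions share a known constant $\sigma\in(0,1]$. Both are dropped in Section 4.4.

**Assumption 2.1 (Working capital).** For every productive arm and every resource, $\mathbb E[C_j-G_j\mathbb I\{\ell<\sigma D\}]\ge\sigma$.

**Assumption 2.2 (Viable start).** For a known $K_0\le K$, we have $v_{[K_0]}(0)\ge\sigma$.

The mixture that witnesses Assumption 2.2 is unknown, and $K_0=K$ is allowed. A smaller $K_0$ matters only when the budget is too small to test every arm.

**Benchmarks.** Let
$$\mathrm{OPT}^{\mathrm{LP}}:=\max_{x\in\Delta(\mathcal A)}\{\bar r(x):\mathbf m(x;0)\ge-B/T\},\qquad V:=\max_{x\in\Delta(\mathcal A)}\{\bar r(x):\mathbf m(x;0)\ge0\}.$$
The LP regret is $\mathrm{Reg}_{\mathrm{LP}}:=T\,\mathrm{OPT}^{\mathrm{LP}}-\mathrm{REW}$, where $\mathrm{REW}:=\sum_{t\le T}R_t$.

**Definition 2.3 (Financing time).** For $w>0$, let $\alpha_w$ be the growth rate of the first $\min\{K,\max\{K_0,\lfloor w\rfloor\}\}$ arms. The financing time is
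$$H:=\int_B^D\frac{dw}{w\,\alpha_w}.$$
If $K_0=K$, then $H=\Lambda/\alpha^\star$.

## 3 COMPOUND-THEN-CRUISE ALGORITHM

The algorithm is built from three routines. The first estimates discounted margins, the second turns a small balance into a larger one, and the third collects reward once cash is ample.

### 3.1 ROUTINES

**Test$(S,\varepsilon)$.** Pull each arm of $S$ exactly $n=\lceil2L/\varepsilon^2\rceil$ times, then wait $D$ rounds. Compute the empirical quantities $\hat r$, $\hat{\mathbf c}$, $\hat{\mathbf m}(\cdot;\alpha)$ and $\hat v_S(\alpha)$ for $\alpha$ in the grid $\varepsilon\mathbb Z\cap[0,1/\varepsilon]$.

**Ramp$(x,\alpha,W,N,p)$.** In the routine's $t$-th round, pull an arm drawn from $x$ with probability
$$u_t:=\min\Big\{p,\ \frac{W}{2D}e^{\alpha(t-1)/D}\Big\},\tag{2}$$
where $p\le1$, and otherwise idle. Stop once $\sum_tu_t\ge N$, then wait $D$ rounds.

**Cruise$(\gamma)$.** Define
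$$\mathrm{viol}(x):=\max_j[-m_j(x;0)]_+,\qquad F(x):=\bar r(x)-\tfrac2\gamma\mathrm{viol}(x).$$
Batch $b=1,2,\dots$ has $n_b=2^bD$ rounds and a candidate set $\mathcal X_b$, with $\mathcal X_1=\mathcal X_2=\Delta(\mathcal A)$. Arms are drawn independently from the maximizer $x_b$ of $\sum_a\ln x(a)$ over $\mathcal X_b$. The sum ranges over the arms used by some member of $\mathcal X_b$.

Let $\hat F_b$ be $F$ computed from the empirical means of batch $b$, using zero for arms not pulled. With $z_b:=18\gamma^{-1}\sqrt{(K+1)L/n_b}$, set
$$\mathcal X_{b+2}:=\Big\{x\in\mathcal X_{b+1}:\hat F_b(x)\ge\max_{\mathcal X_{b+1}}\hat F_b-2z_b\Big\}.$$
All returns of batch $b$ arrive before batch $b+2$ begins, so this routine never waits.

### 3.2 PROTOCOL

Let $k=1$ if $K_0=K$, and $k=\lceil\sqrt\Lambda\rceil$ otherwise. Put $h:=\Lambda/k$ and $w_i:=Be^{ih}$, so that $w_0=B$ and $w_k=D$. Let $W^\star:=c_0(D+\sqrt{KTL})$ for a sufficiently large absolute constant $c_0$.

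> **Algorithm 1** Compound-then-cruise for BwDRK
>
> **Input:** $\sigma,K_0,B,D,T$. Set $\varepsilon=\sigma^3/L$ and $n=\lceil2L/\varepsilon^2\rceil$.
>
> **for** $i=1,\dots,k$ **do**
> 1. Let $S_i$ be the first $\min\{K,\lfloor w_{i-1}/(2n)\rfloor\}$ arms. Run Test$(S_i,\varepsilon)$.
> 2. Let $\hat\alpha_i$ be the largest grid point with $\hat v_{S_i}(\hat\alpha_i)\ge2\varepsilon$, and let $x^i$ attain this value. Halt if there is no such point.
> 3. Set $N_i=4w_i/\sigma^3$ if $i<k$, and $N_k=4W^\star/\sigma^3$.
> 4. Run Ramp$(x^i,\hat\alpha_i,w_{i-1}/2,N_i,1)$.
>
> **end for**
>
> Run Cruise$(\sigma)$ until round $T$.

## 4 ANALYSIS

We answer three questions. How fast can any policy expand? Can a learner expand equally fast? What changes when resources grow at different speeds? Proofs are in Appendices A and B. "With high probability" means with probability $1-\mathcal O(1/T)$, and $\mathcal O_\sigma$ hides constants that depend only on $\sigma$.

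### 4.1 DISCOUNTED LIQUIDITY ACCOUNTING

**Proposition 4.1 (Discounted budget inequality).** Every feasible trajectory satisfies, for all $\alpha\ge0$, $t\ge0$ and $j$,
$$\sum_{s\le t}e^{-\alpha s/D}C_{j,s}\le B+\sum_{s:\,s+\ell_s\le t}e^{-\alpha(s+\ell_s)/D}G_{j,s}.\tag{3}$$
Consequently, for every $\boldsymbol\lambda\ge0$,
$$-\mathbb E\sum_{t\le T}e^{-\alpha t/D}\boldsymbol\lambda^\top\mathbf m(a_t;\alpha)\le B\|\boldsymbol\lambda\|_1.\tag{4}$$

**Proposition 4.2 (Speed limit).** Suppose Assumption 2.1 holds and $v_S(\alpha)\le0$. Consider a feasible policy with initial budget $W$ whose productive pulls lie in $S$. Its expected number of productive pulls in $(t-\sigma D,t]$ is at most $\sigma^{-1}We^{\alpha t/D}$. If $\alpha\ge\sigma$, the expected number in $[1,t]$ is at most $2\sigma^{-3}We^{\alpha t/D}$.

The case $\alpha=0$ shows why self-financing is the case of interest. Under Assumption 2.1, an instance that is not self-financing allows only $\mathcal O_\sigma(BT/D)$ expected reward.

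### 4.2 GUARANTEES FOR THE ROUTINES

**Proposition 4.3 (Ramp).** Suppose the arms used by $x$ consume only resources in $J\subseteq[d]$, and $m_j(x;\alpha)\ge\eta>0$ for all $j\in J$. Run the ramp from an account holding $W\ge12L/\eta$ of each resource. With high probability, the account stays at least $W/4$ and ends with at least $\frac12N\,m_j(x;0)$ of each $j\in J$. The ramp lasts at most
$$\frac D\alpha\ln_+\frac{2\min\{N,D\}}{W}+2D+\frac Np+2\tag{5}$$
rounds. If $W\ge2D$, then $\alpha=0$ is allowed and the first term is zero.

**Proposition 4.4 (Cruise).** Suppose $v_{[K]}(0)\ge\gamma>0$ and every balance starts at least $W^\star$. With high probability, Cruise$(\gamma)$ keeps all balances at least one, and for every $t\le T$ it earns at least $tV-\mathcal O(D+\gamma^{-1}\sqrt{KTL})$ in its first $t$ rounds.

Thus, with ample cash, delay costs $\mathcal O(D)$ regardless of $K$.

### 4.3 THE GROWTH LAW

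**Theorem 4.5 (Exact price of liquidity).** Suppose Assumptions 2.1 and 2.2 hold and $B\ge2K_0\lceil2L^3/\sigma^6\rceil$. Let $\mathcal E=D$ if $K_0=K$, and $\mathcal E=D(\sqrt\Lambda+\ln L)$ otherwise.

**(a)** Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_{\mathrm{LP}}]\le V\min\{T,DH\}+\mathcal O_\sigma\big(\mathcal E+\sqrt{KTL}\big).$$

**(b)** Fix any instance and permute arms $K_0+1,\dots,K$ uniformly at random. Every feasible policy, even one that knows the instance up to this permutation, satisfies
$$\mathbb E[\mathrm{Reg}_{\mathrm{LP}}]\ge V\,\mathbb E\min\{T,DH\}-\mathcal O_\sigma(\mathcal E).$$

**(c)** Every feasible policy, even an informed one, satisfies
$$\mathbb E[\mathrm{Reg}_{\mathrm{LP}}]\ge V\min\{T,D\Lambda/\alpha^\star\}-\mathcal O_\sigma(D).$$

Averaging (a) over the permutation gives exactly the leading term of (b). Since $H=\Theta_\sigma(\Lambda)$, the bounds agree up to a factor $1+o(1)$ when $\sigma$ and $V>0$ are fixed, $T=\Omega(D\Lambda)$, and $\mathcal E+\sqrt{KTL}=o(D\Lambda)$. For $K_0=K$ and $T\ge D\Lambda/\alpha^\star$, the optimal regret is
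$$\frac{V}{\alpha^\star}\,D\ln\frac DB\ \pm\ \mathcal O_\sigma\big(D+\sqrt{KTL}\big),$$
whether or not the distributions are known.

The $\sqrt{KT}$ term is necessary in the worst case, because arms with identical cash flows form an ordinary bandit (Auer et al., 2002). The seed budget is optimal up to a factor $\mathcal O_\sigma(L^3)$. Indeed, if all but one of $K_0=K$ arms consume a unit and return nothing, a policy can afford only $B$ wrong guesses.

### 4.4 ARBITRARY CONSUMPTION PATTERNS AND RELEASE TIMES

We now drop Assumptions 2.1 and 2.2. Resources may grow at different rates, and a policy can stockpile fast resources while it waits for slow ones.

Fix $K$, $d$ and, for each arm, a law of $(R,\mathbf C,\mathbf G,\zeta)$ with $\zeta\in(0,1]$. Set $\ell=\lceil\zeta D\rceil$. Define $\mathbf m^\infty$ like $\mathbf m$, with $\zeta$ in place of $\ell/D$. For $J\subseteq[d]$, let $S_J$ be the productive arms that consume nothing outside $J$. Put
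$$\alpha^J:=\sup\{\alpha\ge0:\ \exists x\in\Delta(S_J)\text{ with }m^\infty_j(x;\alpha)>0\text{ for all }j\in J\}.$$
The *release time* of arm $a$ is
$$\theta(a):=\min\{1/\alpha^J:a\in S_J\}\in[0,\infty],\qquad\theta(a_0):=0.$$
The release-time LP is
$$\begin{aligned}\phi(\tau):=\max\ &\int_0^\tau\bar r(x_s)\,ds\\ \text{s.t. }\ &x_s\in\Delta(\mathcal A),\qquad x_s(a)=0\ \text{ for }s<\theta(a),\\ &\int_0^s\mathbf m(x_u;0)\,du\ge0\ \text{ for all }s\le\tau.\end{aligned}$$
Averaging $x_s$ between consecutive release times shows that this is a finite LP.

We have $\phi(\tau)\le\tau V$, since the time average of $x_s$ is feasible for $V$. In a self-financing instance, all release times are finite. Beyond the last one, $\tau V-\phi(\tau)$ is non-increasing, because a solution can be extended by an optimizer for $V$. Hence
$$\kappa:=\lim_{\tau\to\infty}\big(\tau V-\phi(\tau)\big)$$
exists and is finite.

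**Theorem 4.6 (Lead times act as release times).** Let $D\to\infty$, with $B$ and $T$ depending on $D$ so that $\Lambda\to\infty$ and $B\ge\ln^4T$. There is a learner, given only $K,d,B,D,T$, such that the following holds for every fixed instance.

**(a)** If $T/(D\Lambda)\to\tau\in(0,\infty)$, then the learner and the best informed policy both have expected reward $(\phi(\tau)+o(1))D\Lambda$.

**(b)** If the instance is self-financing and $T/(D\Lambda)\to\infty$, then every feasible policy has $\mathbb E[\mathrm{Reg}_{\mathrm{LP}}]\ge(\kappa-o(1))D\Lambda$, and the learner has
$$\mathbb E[\mathrm{Reg}_{\mathrm{LP}}]\le(\kappa+o(1))D\Lambda+\mathcal O(\sqrt{T\ln T}).$$

Here the error terms depend on the instance. That dependence cannot be removed.

**Proposition 4.7 (No uniform version).** Let $B=\ln^5D$ and $T=\lceil2D\Lambda\rceil$. For each large $D$ there are two instances with six productive arms, four resources and $v_{[K]}(0)$ at least an absolute positive constant, with the following property. An informed policy earns at least $(1-o(1))D\Lambda$ in expectation on each, while every feasible learner earns at most $(11/12+o(1))D\Lambda$ on one of them.

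## 5 EXAMPLES

**Ignorance costs $\log K$ lead times.** Take one resource and even $D$. Every arm has $R=1$, $C=1/e$ and $G=1$. All lead times equal $D$, except for one arm with lead time $D/2$, at a uniformly random position $P\in\{2,\dots,K\}$. The assumptions hold with $K_0=1$ and $\sigma=1/3$. The growth rate is 1 without the fast arm and 2 with it. For $B\le K\le D$, we get $H=\frac12\Lambda+\frac12\ln_+(P/B)$. So for $T\ge D\Lambda$ the optimal regret is
$$\frac D2\ln\frac DB+\frac D2\ln\frac KB\ \pm\ \mathcal O\big(\mathcal E+\sqrt{KTL}\big).$$
An informed policy does not pay the second term. For $K\approx\sqrt D$, $T\approx D\ln^2D$ and $B=\ln^4T$, that term is $(\frac14+o(1))D\ln D$, although $D+\sqrt{KTL}=\mathcal O(D)$. All arms have the same reward, consumption and return, so no undiscounted Lagrangian can tell them apart.

**Variable lead times help.** Suppose $\ell$ is independent of $\mathbf G$. Since $e^{-\alpha\ell/D}$ is convex in $\ell$, a mean-preserving spread of the lead time weakly raises every growth rate. It therefore weakly lowers $H$.

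## 6 CONCLUSION

When the budget is much smaller than the lead time, optimal regret is set by the time needed to compound it. That time has an exact first-order formula, which a learner attains while paying for its own exploration. The second-order term for many arms remains open. So does the long-horizon behavior of break-even instances, where $v_{[K]}(0)=0$; the experiment of Anonymous (2027) lies on that boundary.

## A OMITTED PROOFS

Each concentration event below fails with probability at most $2e^{-L}$, and a run involves $\mathcal O(dKT^2)$ of them. They therefore all hold with high probability, and their failure costs $\mathcal O(1)$ in expected reward. We apply concentration to the process that ignores the safety rule, and show that on the good event the rule is never triggered. By Hoeffding's inequality, the good event can be taken to include $\varepsilon$-accuracy of every estimate made by Test.

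### A.1 Growth rates and LP sensitivity

**Lemma A.1.** Suppose Assumptions 2.1 and 2.2 hold.

1. If $S\supseteq[K_0]$, then $\sigma\le\alpha(S)\le\sigma^{-2}$ and $v_S(\alpha(S))=0$.
2. If $x\in\Delta([K])$ and $\mathbf m(x;\beta)\ge0$, then $m_j(x;\alpha)\ge\sigma^2(\beta-\alpha)$ for all $j$ and $0\le\alpha\le\beta$.
3. For $c\ge1$,
$$\sum_{i=1}^k\frac h{\alpha_{w_{i-1}/c}}\le H+\frac{h+\ln c}\sigma,\qquad\sum_{i=1}^k\frac h{\alpha_{cw_i}}\ge H-\frac{h+\ln c}\sigma.$$
If $K_0=K$, both sums equal $H$.

*Proof.* The function $v_S$ is non-increasing and 1-Lipschitz. The assumptions give $\sigma-\alpha\le v_S(\alpha)\le e^{-\alpha\sigma}-\sigma$, which proves part 1.

For part 2, Assumption 2.1 and $m_j(x;\beta)\ge0$ imply that the returns with $\ell\ge\sigma D$ have expected $\beta$-discounted value at least $\sigma$. Lowering the rate to $\alpha$ multiplies this value by at least $e^{\sigma(\beta-\alpha)}$ and does not reduce the value of the other returns.

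For part 3, the function $f(y)=1/\alpha_{e^y}$ is non-increasing with values in $(0,1/\sigma]$, and $H=\int_{\ln B}^{\ln D}f$. With $s=h+\ln c$, the first sum is at most $\int_{\ln B}^{\ln D}f(y-s)\,dy$ and the second is at least $\int_{\ln B}^{\ln D}f(y+s)\,dy$. A shift by $s$ changes the integral by at most $s/\sigma$. □

**Lemma A.2.** Suppose $v_{[K]}(0)\ge\gamma>0$. If $y\ge0$ and $\mathbf m(y;0)\ge-b$ with $b\ge0$, then $\bar r(y)\le V(\|y\|_1+b/\gamma)$. In particular,
$$TV\le T\,\mathrm{OPT}^{\mathrm{LP}}\le TV+B/\gamma.$$

*Proof.* Let $x^+$ attain $v_{[K]}(0)$. The vector $y+(b/\gamma)x^+$ has non-negative margins, so its reward is at most $V$ times its mass. Rewards are non-negative. □

### A.2 Liquidity accounting

*Proof of Proposition 4.1.* We may take $t$ to be a positive integer. Let $P_s$ be the consumption of resource $j$ through round $s$, minus the returns credited by then. Then $P_s\le B$ by (1). With $q_s=e^{-\alpha s/D}$, summation by parts gives
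$$\sum_{s\le t}q_s(P_s-P_{s-1})=q_tP_t+\sum_{s<t}(q_s-q_{s+1})P_s\le q_1B\le B.$$
This is (3). For (4), take $t=T$, add the uncredited returns to the right side, multiply by $\lambda_j$, sum over $j$, and take expectations. □

*Proof of Proposition 4.2.* By the minimax theorem, some $\boldsymbol\lambda\in\Delta([d])$ has $\boldsymbol\lambda^\top\mathbf m(a;\alpha)\le0$ for all $a\in S$. A pull at $s>t-\sigma D$ is repaid by time $t$ only if $\ell_s<\sigma D$. Hence (3) gives
$$\sum_{t-\sigma D<s\le t}q_s\big(C_{j,s}-G_{j,s}\mathbb I\{\ell_s<\sigma D\}\big)\le W+\sum_{s\le t-\sigma D}q_s\big(G_{j,s}e^{-\alpha\ell_s/D}-C_{j,s}\big).$$
Average with $\boldsymbol\lambda$ and take expectations. The right side is at most $W$. By Assumption 2.1, the left side is at least $\sigma e^{-\alpha t/D}$ times the expected number of productive pulls in the window.

For the second claim, sum over the windows ending at $t,t-\sigma D,\dots$ and use $1-e^{-\alpha\sigma}\ge\sigma^2/2$. □

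### A.3 The ramp

*Proof of Proposition 4.3.* Resources outside $J$ never decrease. Fix $j\in J$, set $u_s=0$ after the ramp stops pulling, and define
$$U_t=\sum_{s=1}^tu_s,\qquad Z_t=\sum_{s=1}^t\big(G_{j,s}\mathbb I\{s+\ell_s\le t\}-C_{j,s}\big).$$
Extend (2) to fictitious rounds $1-D\le s\le0$. Then $u_{s-\ell}\ge e^{-\alpha\ell/D}u_s$ for all $s\ge1$ and $1\le\ell\le D$. Counting fictitious pulls, the expected return credited in round $s$ is therefore at least $u_s(\bar c_j(x)+\eta)$. The fictitious pulls contribute at most $W/2$ in total. Hence
$$\mathbb EZ_t\ge\eta U_t-W/2.$$

The summands of $Z_t$ are independent, lie in $[-1,1]$, and have total variance at most $U_t$. By Bernstein's inequality, with probability at least $1-e^{-L}$,
$$\mathbb EZ_t-Z_t\le\sqrt{2LU_t}+\tfrac43L\le\tfrac12\eta U_t+3L/\eta\le\tfrac12\eta U_t+W/4.$$
Thus $W+Z_t\ge W/4$. After the final wait, $\mathbb EZ_t=U_tm_j(x;0)$, with $U_t\ge N$ and $m_j(x;0)\ge\eta$. The same deviation bound gives the final balance.

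For the duration, once $t-1$ is at least the first term of (5), we have $u_t\ge\min\{p,N/D\}$. At most $\lceil\max\{N/p,D\}\rceil$ further pulling rounds and $D$ waiting rounds follow. □

### A.4 Cruising

*Proof of Proposition 4.4.* Lemma A.2 gives $F(x)\le V-\mathrm{viol}(x)/\gamma$. So an optimizer $x^\star$ for $V$ maximizes $F$, and
$$F(x)\ge V-z\quad\Longrightarrow\quad\bar r(x)\ge V-z\ \text{ and }\ \mathrm{viol}(x)\le\gamma z.\tag{6}$$

The sets $\mathcal X_b$ are compact and convex because each $\hat F_b$ is continuous and concave. First-order optimality of $x_b$ gives $\sum_ax(a)/x_b(a)\le K+1$ for all $x\in\mathcal X_b$. By Cauchy–Schwarz,
$$\sum_ax(a)/\sqrt{x_b(a)}\le\sqrt{K+1}.\tag{7}$$

On the good event, the empirical reward and margins of arm $a$ in batch $b$ have error at most $6\sqrt{L/(n_bx_b(a))}$. If $n_bx_b(a)<8L$, this bound exceeds 2 and is trivial. Otherwise Chernoff's inequality gives at least $n_bx_b(a)/2$ samples, and Hoeffding's inequality applies. With (7), we obtain $|\hat F_b-F|\le z_b$ on $\mathcal X_b$.

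By induction, $x^\star$ is never eliminated, and $F\ge V-4z_b$ on $\mathcal X_{b+2}$. The first two batches last $6D$ rounds. Over the later batches that start within the horizon,
$$\sum_bn_{b+2}z_b=\mathcal O(\gamma^{-1}\sqrt{KTL}).$$
By (6), every prefix has a mean reward deficit of $\mathcal O(D+\gamma^{-1}\sqrt{KTL})$ and a mean net consumption of $\mathcal O(D+\sqrt{KTL})$. By Azuma's inequality, the realized quantities exceed these by at most $\sqrt{2TL}$. At most $D$ units of each resource are in flight, so a sufficiently large $c_0$ keeps all balances at least one. □

### A.5 The upper bound

*Proof of Theorem 4.5(a).* We show by induction that stage $i$ starts with all balances at least $w_{i-1}$. The seed condition gives $S_i\supseteq[K_0]$. The test consumes at most $w_{i-1}/2$ and lasts at most $2D$ rounds.

By Lemma A.1, the interval $[\alpha(S_i)-4\varepsilon/\sigma^2,\ \alpha(S_i)-3\varepsilon/\sigma^2]$ contains a grid point, and $v_{S_i}\ge3\varepsilon$ there. Since $\varepsilon=\sigma^3/L$, $\alpha(S_i)\ge\sigma$ and $L\ge8$, it follows that
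$$\hat\alpha_i\ge(1-4/L)\,\alpha(S_i)\ge\sigma/2,\qquad\mathbf m(x^i;\hat\alpha_i)\ge\varepsilon.$$
Lemma A.1(2) then gives $\mathbf m(x^i;0)\ge\sigma^3/2$.

Because $w_{i-1}/2\ge n\ge12L/\varepsilon$, Proposition 4.3 applies with $J=[d]$ and $\eta=\varepsilon$. The ramp is safe and ends with at least $N_i\sigma^3/4$ of each resource. This equals $w_i$ for $i<k$ and $W^\star$ for $i=k$, which completes the induction.

In every stage, the logarithm in (5) is at most $h+\ln(16/\sigma^3)$. The total time before cruising is therefore at most
$$(1+8/L)\sum_{i=1}^k\frac{Dh}{\alpha(S_i)}+\mathcal O_\sigma(kD+W^\star).$$
Apply Lemma A.1(3) with $c=2n$, and use $\Lambda\le L$. The total is at most $DH+\mathcal O_\sigma(\mathcal E+\sqrt{KTL})$. At most $T$ of these rounds are played, and each loses at most $V$ against the benchmark $TV$. Proposition 4.4 and Lemma A.2 finish the proof. □

### A.6 The lower bounds

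*Proof of Theorem 4.5(b) and (c).* For (b), we may assume that the policy first tries arms $K_0+1,K_0+2,\dots$ in index order. To see this, simulate an arbitrary policy and map the $i$-th distinct label above $K_0$ that it requests to arm $K_0+i$. Given the history, every untried label holds a uniformly random untried arm, so the law of the outcomes is unchanged. Now fix the permutation.

Divide the productive pulls into $k$ consecutive stages, with $\lceil w_i\rceil$ pulls in stage $i$. Let $\xi_i$ be the number of rounds from the end of stage $i-1$ to the end of stage $i$. Stage 0 ends at time 0, and $\xi_i=\infty$ if stage $i$ is not completed.

Since $h\ge1/2$, the first $i$ stages contain at most $6w_i$ pulls. As $K_0\le B$, stage $i$ uses only arms of index at most $7w_i$. These arms have growth rate $\beta_i:=\alpha_{7w_i}$.

Condition on the complete outcomes of all pulls before stage $i$. Crediting their returns at once shows that the pulls of stage $i$ satisfy (1) with initial budget $7w_{i-1}$. Proposition 4.2 and Markov's inequality give
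$$\Pr(\xi_i\le t)\le14\sigma^{-3}e^{\beta_it/D-h}.$$
Put $t_i=Dh/\beta_i$. Integrating this bound,
$$\mathbb E(t_i-\xi_i)_+\le\int_0^\infty\min\{1,14\sigma^{-3}e^{-\beta_iu/D}\}\,du=\mathcal O_\sigma(D).$$
Let $\Xi=\min\{T,\sum_i\xi_i\}$. Then $\Xi\ge\min\{T,\sum_it_i\}-\sum_i(t_i-\xi_i)_+$, and Lemma A.1(3) yields
$$\mathbb E\,\Xi\ge\min\{T,DH\}-\mathcal O_\sigma(\mathcal E).$$

The policy makes at most $6D+T-\Xi$ productive pulls. By (1), its vector $y$ of expected productive pull counts satisfies $\mathbf m(y;0)\ge-B$. Lemma A.2 gives
$$\mathbb E[\mathrm{REW}]\le V\big(T-\mathbb E\,\Xi+6D+B/\sigma\big).$$
Subtract this from $T\,\mathrm{OPT}^{\mathrm{LP}}\ge TV$ and average over the permutation. This proves (b).

For (c), use the same argument with one stage, $h=\Lambda$ and $\beta_1=\alpha^\star$. No restriction on the order of the arms is needed. □

## B ARBITRARY CONSUMPTION PATTERNS

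In Sections B.1 and B.2, constants may depend on the fixed instance. We use the bounds $\mathbf m^\infty(a;\alpha)-\alpha/D\le\mathbf m(a;\alpha)\le\mathbf m^\infty(a;\alpha)$.

### B.1 No policy beats the release-time LP

*Proof of Theorem 4.6, bounds for informed policies.* Fix an arm $a$ and a finite $s$ with $0<s<\theta(a)$, and put $\alpha=1/s$.

We claim that no $y\in\mathbb R_+^K$ has $y(a)>0$ and $\mathbf m^\infty(y;\alpha)\ge0$. Suppose one does, and let $J$ be the set of resources consumed by its support. For each $j\in J$, the discounted return of $y$ is at least $\bar c_j(y)>0$. Since $\zeta>0$, this return increases strictly when $\alpha$ is lowered. Thus $\alpha^J\ge\alpha$ and $a\in S_J$, contradicting $s<\theta(a)$.

Farkas' lemma now provides $\boldsymbol\lambda\ge0$, independent of $D$, with
$$\boldsymbol\lambda^\top\mathbf m^\infty(b;\alpha)\le-\mathbb I\{b=a\}\quad\text{for all arms }b.$$
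By (4), the expected number of pulls of $a$ by round $sD\Lambda$ is at most $\|\boldsymbol\lambda\|_1Be^\Lambda=\mathcal O(D)$. If $\theta(a)$ is finite, let $s\uparrow\theta(a)$ after $D\to\infty$. If $\theta(a)=\infty$, which occurs only in part (a), take $s>\tau$. In either case, the expected number of pulls before release is $o(D\Lambda)$.

Let $\tau'=T/(D\Lambda)$, and cut $[0,\infty)$ into intervals $I_i$ at the finite release times. Then $\phi(\tau')$ is the maximum of $\sum_i\bar r(y_i)$ over $y_i\in\mathbb R_+^K$ subject to
$$\|y_i\|_1\le|I_i\cap[0,\tau']|,\qquad y_i(a)\le0\ \text{ if $a$ is unreleased on }I_i,\qquad-\sum_{i'\le i}\mathbf m(y_{i'};0)\le0.$$
Rescale time and a policy's expected pull counts by $D\Lambda$. By (1) and the preceding paragraph, the counts satisfy these constraints up to $o(1)$.

The constraint matrix does not depend on $\tau'$. The LP value is a minimum over finitely many dual vertices, so it is Lipschitz in the right-hand side, uniformly in $\tau'$. Hence
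$$\mathbb E[\mathrm{REW}]\le(\phi(\tau')+o(1))D\Lambda.$$
This proves the bound in (a). For (b), use $T\,\mathrm{OPT}^{\mathrm{LP}}\ge TV$ and the definition of $\kappa$. □

### B.2 A learner attains it

*Proof of Theorem 4.6, bounds for the learner.* Set
$$\varepsilon=1/L,\qquad\eta=\Lambda^{-1/4},\qquad T_1=\min\{T,\lceil D\Lambda/\eta\rceil\}.$$
All claims below hold on the good event for sufficiently large $D$.

**Testing.** Run Test$([K],\varepsilon)$. It consumes $\mathcal O(L^3)\le B/2$. It identifies every $S_J$, because $\varepsilon$ is eventually smaller than every non-zero $\bar c_j(a)$. Leave a further $B/4$ untouched to satisfy the safety rule.

**Parallel ramps.** For each non-empty $J$, find the largest positive grid point $\hat\alpha_J$ at which some $x^J\in\Delta(S_J)$ has $\hat m_j(x^J;\hat\alpha_J)\ge2\eta$ for all $j\in J$. If there is one, run
$$\mathrm{Ramp}\big(x^J,\ \hat\alpha_J,\ 2^{-d-2}B,\ 4D/\eta^2,\ 2^{-d}\big)$$
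from a separate account. The pulling probabilities sum to at most one. The ramps can therefore run simultaneously, each with its prescribed law.

The true margins are at least $2\eta-\varepsilon\ge\eta$, and $2^{-d-2}B\ge12L/\eta$. By Proposition 4.3, ramp $J$ is safe and delivers at least $2D/\eta$ of each $j\in J$, at a time $t_J$ known after the test. By Chernoff's inequality, the ramps make $\mathcal O(D\sqrt\Lambda)$ pulls in total.

For fixed $0<\beta<\beta'<\alpha^J$, some mixture has a fixed positive margin on $J$ throughout $[\beta,\beta']$. So $\hat\alpha_J\ge\beta$ eventually. By (5), $t_J\le(1/\alpha^J+o(1))D\Lambda$ whenever $\alpha^J>0$.

Let $t_\emptyset$ be the end of the test, and let $t_J=\infty$ if ramp $J$ is not run. Define $\hat t(a)=\min\{t_J:a\in S_J\}$. For every finite $\theta(a)$,
$$\hat t(a)\le(\theta(a)+o(1))D\Lambda.\tag{8}$$

**Schedule.** Choose $x_1,\dots,x_{T_1}\in\Delta(\mathcal A)$ to maximize $\sum_t\hat r(x_t)$ subject to
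$$x_t(a)=0\ \text{ for }t\le\hat t(a),\qquad\sum_{s\le t}\hat{\mathbf m}(x_s;0)\ge-\varepsilon T_1\ \text{ for all }t.$$
Sample from these mixtures in order, using the rounds after the test in which no ramp pulls. Entry $t$ is played no earlier than round $t$ and at most $\mathcal O(D\sqrt\Lambda)$ rounds later.

*Reward.* Take an optimizer for $\phi(T_1/(D\Lambda))$ and average it over each round. By (8), delaying it by $o(D\Lambda)$ rounds and truncating at $T_1$ gives a feasible schedule. Since $L\ge10\Lambda$, we have $\varepsilon T_1\le D/(5\eta)=o(D\Lambda)$. The entries played within the horizon therefore have expected reward at least
$$D\Lambda\,\phi\big(T_1/(D\Lambda)\big)-o(D\Lambda).\tag{9}$$

*Feasibility.* Estimation error, Azuma's inequality and the bound $D$ on funds in flight show that the schedule's cash deficit in each resource never exceeds
$$2\varepsilon T_1+\sqrt{2T_1L}+D\le D/\eta.$$
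Here $\sqrt{T_1L}=o(D)$ because $D\ge\ln^4T$. The schedule consumes resource $j$ only after some ramp has delivered $2D/\eta$ of it. It is therefore safe. In part (a), $T_1=T$ eventually, so (9) proves the claim.

**Continuation.** In part (b), $T_1/(D\Lambda)\to\infty$. So the ramp for $J=[d]$ ends before the schedule does. If time remains, stop any unfinished ramps. Every balance is at least $D/\eta\ge2D$.

Let $\hat\gamma=\hat v_{[K]}(0)/2$ and let $x$ attain $\hat v_{[K]}(0)$; the learner halts if $\hat\gamma\le0$. In a self-financing instance, $\hat\gamma$ is bounded away from zero and $\mathbf m(x;0)\ge\hat\gamma$. Run Ramp$(x,0,2D,2W^\star/\hat\gamma,1)$ and then Cruise$(\hat\gamma)$.

By Propositions 4.3 and 4.4, this continuation is safe and loses $\mathcal O(D+\sqrt{TL})$ against the rate $V$. By (9), the earlier rounds lose at most $(\kappa+o(1))D\Lambda$. Lemma A.2 completes the proof. □

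### B.3 Failure of uniformity

*Proof of Proposition 4.7.* The resources are $P_1,P_2,Y,Z$, and all lead times equal $D$. For $i=1,2$, the arms are:

| Arm | Consumes | Returns | Reward |
|---|---|---|---|
| $\mathsf{make}_i$ | nothing | one $P_i$ | 0 |
| $\mathsf{grow}_Y$ | $e^{-1}$ of $Y$ | one $Y$ | 0 |
| $\mathsf{grow}_Z$ | $e^{-1/8}$ of $Z$ | one $Z$ | 0 |
| $\mathsf{sell}_i$ | one $P_i$ and one $Y$ | one $Y$ | 1 |

In instance $i$, arm $\mathsf{sell}_{3-i}$ also consumes one unit of $Z$ with probability $D^{-1/2}$. The uniform mixture of the four zero-reward arms has a constant positive margin.

Apply Theorem 4.6(a) to the fixed instance consisting of $\mathsf{make}_i$, $\mathsf{grow}_Y$ and $\mathsf{sell}_i$. There $\theta(\mathsf{make}_i)=0$ and $\theta(\mathsf{sell}_i)\le1$. Making on $[0,1]$ and selling on $[1,2]$ gives $\phi(2)\ge1$, which proves the informed bound.

Now fix a learner and let $t_0=\lfloor D\Lambda/3\rfloor$. Apply (4) to resource $Y$ with $\alpha=1$. In either instance, the expected number of sales by $t_0$ is at most $2BD^{1/3}$. So the rare consumption is seen by $t_0$ with probability $o(1)$, and the two runs can be coupled to agree through $t_0$ with probability $1-o(1)$. Hence, for some $i$, the learner in instance $i$ pulls $\mathsf{make}_i$ at most $t_0/2+o(T)$ times by $t_0$, in expectation.

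Work in that instance. Applying (4) to $Z$ with $\alpha=1/8$ bounds the expected number of pulls of $\mathsf{sell}_{3-i}$ by $D^{1/2}Be^{T/(8D)}=o(D)$.

Let $N_{\mathrm m}$ and $N_{\mathrm s}$ count the pulls of $\mathsf{make}_i$ and $\mathsf{sell}_i$. Feasibility gives $N_{\mathrm s}\le B+N_{\mathrm m}$. The bounds on the first $t_0$ rounds give $\mathbb E[N_{\mathrm m}+N_{\mathrm s}]\le T-t_0/2+o(T)$. Therefore $\mathbb EN_{\mathrm s}\le(11/12+o(1))D\Lambda$. □

## C RELATED WORKS

**Replenishable budgets.** The closest work is Anonymous (2027), from which we take the model and the LP benchmark. Kumar & Kleinberg (2022) and Bernasconi et al. (2023) study instantaneous renewal. Their guarantees for very small budgets rely on a designated action that replenishes every resource. Chiefari et al. (2026) use such an action in the full-information setting. Here the null arm returns nothing, and the replenishing mixture must be learned.

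**Survival and reusable resources.** Riou et al. (2022) study bandits whose rewards feed a single budget, with emphasis on ruin. Their model has no lead time, so wealth does not limit the rate of play. In reusable-resource allocation (Zhang & Cheung, 2022), capacity limits the rate of play but is conserved and cannot compound.

**Growth-optimal investment.** The rate $\alpha(S)$ and its dual prices are those of von Neumann (1945), with returns spread over time. Multiple rates in decomposable economies go back to Kemeny et al. (1956). Dorfman (1981) and Cantor & Lippman (1983) relate self-financed growth to internal rates of return. Breiman (1961) studies the time needed to reach a wealth target, and Mannor & Xu (2012) study rate-optimal control of branching processes. These works assume a known model.

**Delayed feedback and exploration.** Informational delay has an additive cost in stochastic bandits (Joulani et al., 2013), as it does in Proposition 4.4. Cruise adapts elimination with a low-variance sampling distribution from Dudík et al. (2011) and Badanidiyuru et al. (2014). Searching growing subsets of arms, and comparing with learners that know the instance up to a permutation, are ideas from pure exploration (Katz-Samuels & Jamieson, 2020). In BwDRK, the size of the subset that can be searched is set by the learner's own earlier returns.
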